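# The Worst-Case Extrapolation Horizon for Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how far beyond the data one can estimate the quantiles of the average distribution of $p$ heterogeneous units drawn at random from a population. Let the tail probability be $p^{-b}$, and let $\eta$ be the coefficient of tail dependence of two independent observations on one unit. For $b<\eta/(2\eta-1)$ the quantile agrees with that of the population up to an explicit polynomial error, so only the classical extrapolation problem remains. At levels polynomially beyond the data, the error exponent and the horizon $\eta/(2\eta-1)$ are both sharp in the worst case. In particular, past the horizon there are populations for which no estimator is consistent, even if the population is known. The heterogeneity that lowers the asymptotic variance of extreme value estimators has $\eta=1$, and it makes classical extrapolation inconsistent already at tail probability $1/p$. Under a large deviation condition we find the logarithmic order of the quantile's population tail probability for every $b$. Past the horizon, this order can be estimated for all such populations if and only if the number of observations per unit diverges. For intermediate quantiles of smooth tails, we combine the empirical quantile with a sufficiently accurate extreme value estimator to obtain a minimax estimator whose limit law does not depend on the heterogeneity.

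**JEL Codes:** C13, C14.

**MSC2020 subject classifications:** Primary 62G32, 62G20; secondary 62C20, 60G70.

**Keywords and phrases:** Coefficient of tail dependence, extrapolation, extreme quantile, heterogeneous data, minimax lower bound, twins.

## 1. Introduction

Let $X_1,\dots,X_p$ be i.i.d. with a distribution function in a max-domain of attraction. A principal use of extreme value statistics is to estimate a quantile whose tail probability $\tau$ is of order $1/p$ or smaller; see Weissman (1978), Dekkers, Einmahl and de Haan (1989), and Chapter 4 of de Haan and Ferreira (2006).

Often each observation belongs to a unit, such as a person or a region, with its own distribution. If the future consists of new observations on the same units, the relevant quantile $x_\tau$ is that of their average distribution. Einmahl, de Haan and Zhou (2016) treat units with proportional tails. Einmahl and He (2023) allow very different units with a heavy average tail, and He and Einmahl (2024) allow any extreme value index. In the last two papers a function $R$ measures the heterogeneity, and a non-trivial $R$ lowers the asymptotic variances. See Daouia, Hachem and Stupfler (2026) for another approach to heavy average tails, and Einmahl and He (2026) for central quantiles.

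He and Einmahl (2024) obtain the smaller variance also for very high quantiles. Their Assumption 2.5 requires that the generalized Pareto approximation remain accurate, for the average of the $p$ units, down to the level $\tau$. This asks for more than a regular population tail. The population may owe its far tail to units so rare that none of them is among the $p$ that we observe.

In this paper we determine when extrapolation is possible. For an arbitrary triangular array nothing links the levels beyond the data to those within it, so we let the units come from a fixed population. They are either drawn at random or, as in the leading example of He and Einmahl (2024), placed at the quantiles of an ordered family.

Our main result, Theorem 2.2, gives the answer in terms of twins, that is, two observations on one unit. If twins have coefficient of tail dependence $\eta$, the horizon lies at the tail probability
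$$p^{-\eta/(2\eta-1)}.$$
Before it, $x_\tau$ is close to the population quantile. Past it, at levels polynomially beyond the data, there are populations for which no estimator based on randomly drawn units is consistent. Twins also suffice to estimate the exponent. Proportional tails have $\eta=1/2$ and no horizon. A non-trivial $R$ has $\eta=1$, which puts the horizon at $1/p$.

We also describe both sides of the horizon. For randomly drawn units, classical extrapolation aims at the right quantile at level $1/p$ if and only if $R$ is trivial (Theorem 2.1). It aims at the wrong one in the deterministic leading example as well (Theorem 3.1). These results concern the range of the bias assumption of He and Einmahl (2024); they do not contradict their limit theorem. Under a large deviation condition we locate the far quantiles on a logarithmic scale and show that this location can be estimated in general exactly when the number of observations per unit diverges (Theorems 2.3 and 2.4). For intermediate quantiles we obtain confidence intervals that need no estimate of $R$ (Theorem 2.5).

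Several tools come from elsewhere. The coefficient $\eta$ is due to Ledford and Tawn (1996), and logarithmic accuracy for high quantiles is studied in de Valk (2016). The proof of Theorem 2.3 is the counting argument for the random energy model of Derrida (1981); see also Ben Arous, Bogachev and Molchanov (2005) and Chatterjee and Diaconis (2018). Our lower bounds use moment matching, as in Wu and Yang (2019). Vandermeulen and Scott (2019) show that groups of bounded size need not identify a mixture. Estimating the average distribution of random units is a problem of the type studied in Zhang (2005). The weights and the least favorable prior in Theorem 2.5 go back to Hodges and Lehmann (1950) and Phadia (1973).

Section 2 contains the general results and Section 3 the examples. All proofs are in Section 4.

## 2. Asymptotic theory

### 2.1. Units, twins and the population

A *population* is a measurable family of survival functions $T_\theta$ together with a probability law $\Pi$ for $\theta$. Its survival function is $T=1-F=\int T_\theta\,d\Pi(\theta)$.

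**Assumption 2.1.** $F$ is continuous, with right endpoint $x^*$, and for some $\gamma\in\mathbb R$ and some positive function $f$,
$$\lim_{t\uparrow x^*}\frac{T(t+xf(t))}{T(t)}=(1+\gamma x)^{-1/\gamma},\qquad 1+\gamma x>0 .$$

This assumption is in force throughout. We consider two ways of selecting $p$ units.

- *Random design:* $\theta_1,\dots,\theta_p$ are i.i.d. from $\Pi$.
- *Quantile design:* $\Pi$ is uniform on $(0,1]$, $T_\theta(t)$ is non-increasing in $\theta$, and $\theta_i=i/p$ up to a permutation.

Given the units, we observe independent $X_{il}$, $1\le i\le p$, $1\le l\le m$, where $X_{il}$ has survival function $T_{\theta_i}$. The usual sample has $m=1$ and twin data have $m=2$. For a positive sequence $\tau=\tau(p)\to0$ the target is
$$x_\tau=\inf\{x:T_p(x)\le\tau\},\qquad T_p=\frac1p\sum_{i=1}^pT_{\theta_i}.$$
The same formula with $\tau=0$ defines the endpoint $x_0$ of the average distribution.

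Let $t_\alpha$ be the $(1-\alpha)$-quantile of $F$, so that $T(t_\alpha)=\alpha$. In the random design $X_{11},\dots,X_{p1}$ are i.i.d. from $F$. Estimating $t_\tau$ is therefore the classical problem, and it needs the classical second-order conditions. Our subject is the additional difficulty of estimating $x_\tau$.

We call an estimator $\hat x$ *consistent* if $T(\hat x)/T(x_\tau)\xrightarrow{P}1$, and *log-consistent* if $\log T(\hat x)/\log T(x_\tau)\xrightarrow{P}1$. Consistency is equivalent to $(\hat x-x_\tau)/f(x_\tau)\xrightarrow{P}0$. For $\gamma>0$ the two notions mean $\hat x/x_\tau\xrightarrow{P}1$ and $\log\hat x/\log x_\tau\xrightarrow{P}1$. We write w.h.p. for "with probability tending to 1".

Define
$$q_\theta(\alpha)=T_\theta(t_\alpha),\qquad h(\alpha)=\int q_\theta(\alpha)^2\,d\Pi(\theta).$$
Then $h(\alpha)\in[\alpha^2,\alpha]$ is the probability that both members of a random twin pair exceed $t_\alpha$. When it exists, the limit
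$$R(x,y)=\lim_{\alpha\downarrow0}\frac1\alpha\int q_\theta(\alpha x)q_\theta(\alpha y)\,d\Pi(\theta)$$
is the heterogeneity function of He and Einmahl (2024). Indeed, if $p\alpha\to\infty$, replacing the integral by the average over the units changes it by $o_P(\alpha)$ in both designs. The function $R$ is trivial, that is, $R\equiv0$, if and only if $R(1,1)=0$.

### 2.2. Variance reduction versus extrapolation

**Theorem 2.1.** Consider the random design and suppose that $R$ exists.

(i) If $p\tau\to\infty$, then $\sqrt{p\tau}\,(T(x_\tau)/\tau-1)\xrightarrow{d}N(0,R(1,1))$.

(ii) If $p\tau\to\lambda\in(0,\infty)$, then $T(x_\tau)/\tau\xrightarrow{P}1$ if and only if $R\equiv0$.

(iii) If $p\tau\to0$, then for every $\delta>0$,
$$\limsup_{p\to\infty}\mathbb P\big(T(x_\tau)<(1+\delta)\tau\big)\le(1+\delta)(1-R(1,1)).$$

Hence, if $R$ is non-trivial and $p\tau$ is bounded, every estimator that is consistent for $t_\tau$ is inconsistent for $x_\tau$.

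**Remark 1.** One-sided inference survives. In both designs Markov's inequality gives
$$\mathbb P(x_\tau>t_{\delta\tau})=\mathbb P(T_p(t_{\delta\tau})>\tau)\le\delta,\qquad 0<\delta<1 .$$
So $t_{\delta\tau}$ is an upper confidence bound for $x_\tau$ under any heterogeneity.

### 2.3. The extrapolation horizon

When $R$ is trivial, what matters is the speed at which $h(\alpha)/\alpha$ vanishes.

**Assumption 2.2.** For some $\eta\in[1/2,1]$, $\log h(\alpha)/\log\alpha\to1/\eta$ as $\alpha\downarrow0$.

This is a logarithmic form of the Ledford–Tawn condition for twins. Put
$$b^*=\frac{\eta}{2\eta-1}\in[1,\infty].$$
One can read $p\tau^2/h(\tau)$ as the effective number of units that carry the risk at level $\tau$. For $\tau=p^{-b}$ this number is $p^{1-b/b^*+o(1)}$.

**Theorem 2.2.** Let $\tau=p^{-b+o(1)}$ with $b>0$, and put $r_p=p^{-(1-b/b^*)/2}$.

(i) Under Assumption 2.2 and in both designs, if $b<b^*$, then for every $\delta>0$,
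$$|T(x_\tau)/\tau-1|\le p^{\delta}r_p\quad\text{w.h.p.}$$

(ii) Let $F$ and $\eta\in(1/2,1]$ be given, and let $m=m(p)$ satisfy
$$\limsup_{p\to\infty}\frac{\log(mp)}{\log p}<b. \tag{1}$$
There is a population with distribution function $F$ and coefficient $\eta$ with the following property. In the random design every estimator $\hat x$, even one that uses full knowledge of the population, satisfies
$$\mathbb P\left(\left|\frac{T(\hat x)}{T(x_\tau)}-1\right|\le p^{-\delta}r_p\right)\to0\quad\text{for every }\delta>0,\qquad\text{if }b<b^*, \tag{2}$$
$$\limsup_{p\to\infty}\mathbb P\left(\left|\frac{T(\hat x)}{T(x_\tau)}-1\right|\le\frac14\right)\le\frac14,\qquad\text{if }b>b^*. \tag{3}$$

Condition (1) says that $\tau$ lies polynomially beyond the $mp$ observations. By part (i), any estimator of $t_\tau$ is also an estimator of $x_\tau$ before the horizon, with an additional relative error of at most $p^\delta r_p$. By part (ii), neither this exponent nor the horizon can be improved in the worst case, however many observations per unit (1) allows. We make no claim for $b=b^*$.

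The horizon can be estimated from twins. Let $k=\lfloor p^{2/3}\rfloor$, let $X_{p-k:p}$ be the $(k+1)$-th largest of $X_{11},\dots,X_{p1}$, and let $C$ be the number of $i$ with $\min(X_{i1},X_{i2})>X_{p-k:p}$.

**Proposition 2.1.** Under Assumption 2.2, for $m\ge2$ and in both designs, $\hat\eta=\log(k/p)/\log(C/p)\xrightarrow{P}\eta$.

No such estimator exists for $m=1$ in the random design, since the law of the data then depends on $F$ only.

### 2.4. Quantiles and the endpoint beyond the horizon

To locate $x_\tau$ for all $b$, we need to know how rare the units with a given risk are.

**Assumption 2.3.** For all $y$ in a dense subset $\mathcal Y$ of $(0,\infty)$, the limit
$$J(y)=\lim_{\alpha\downarrow0}\frac{\log\Pi(q_\theta(\alpha)>\alpha^y)}{\log\alpha}\in[0,\infty]$$
exists.

With $1/0=\infty$, define
$$\beta(b)=\sup_{y\in\mathcal Y}\min\left\{\frac1{J(y)},\frac b{J(y)+y}\right\}. \tag{4}$$

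**Theorem 2.3.** Under Assumption 2.3 and in both designs, if $\tau=p^{-b+o(1)}$ with $b>0$, then
$$T(x_\tau)=p^{-\beta(b)+o_P(1)} .$$
We have $\min(b,1)\le\beta(b)\le b$. If Assumption 2.2 also holds, then $\beta(b)\ge\min(b,b^*)$.

For $\gamma>0$ this gives $x_\tau=p^{\gamma\beta(b)+o_P(1)}$, whereas classical extrapolation gives $p^{\gamma b+o_P(1)}$.

The exponent $\beta(b)$ does not depend on the number of units. We can therefore estimate it from a small copy of the problem in which no extrapolation is needed, in the spirit of subsampling (Politis and Romano, 1994). Let $b>1$ and $m\to\infty$, and choose $n\to\infty$ with
$$n^{b-1}=o(m),\qquad n^{b+1}\le p. \tag{5}$$
Select $n$ of the units at random, and let $\hat\xi$ be the empirical $(1-n^{-b})$-quantile of their $nm$ observations. Put
$$\hat\beta=-\frac1{\log n}\log\left(\frac1p\sum_{i=1}^p1[X_{i1}>\hat\xi]\right).$$

**Theorem 2.4.** (i) Under Assumption 2.3 and (5), in both designs, $\hat\beta\xrightarrow{P}\beta(b)$.

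(ii) Let $m$ be fixed, and let $F$ and $\eta\in(1/2,1]$ be given. There are populations $\Pi_c$, $c\in[b^*,\infty]$, with distribution function $F$ and coefficient $\eta$, that satisfy Assumption 2.3 with $\beta(b)=\min(b,c)$. In the random design:

- the law of the data is the same for all $c$;
- under $\Pi_\infty$, $T(x_\tau)/\tau\xrightarrow{P}1$ for every positive sequence $\tau\to0$;
- under $\Pi_c$ with $c<\infty$, the endpoint $x_0$ is finite and $T(x_0)=p^{-c+o_P(1)}$.

In part (ii), $\beta(b)$ takes every value that Theorem 2.3 permits. The same data may come from units for which classical extrapolation is right at all levels, or from units none of which can exceed a level at the horizon.

For $\gamma>0$ and a consistent estimator $\hat\gamma$, part (i) shows that $p^{\hat\gamma\hat\beta}$ is log-consistent. If $F$ is known, so is $t_\alpha$ with $\alpha=p^{-\hat\beta}$, for any $\gamma$. Applying part (ii) along a subsequence on which $m$ is constant gives the converse in the next result.

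**Corollary 2.1.** Consider the random design with $\eta\in(1/2,1]$ and $\tau=p^{-b}$, $b>b^*$. An estimator that is log-consistent for all populations with $\gamma>0$ that satisfy Assumptions 2.1–2.3 with this $\eta$ exists if and only if $m\to\infty$. The same holds for any $\gamma$ if $F$ is given.

**Remark 2.** The ambiguity occurs arbitrarily close to well-behaved populations. Take any population with coefficient $\eta>1/2$ for which $T_p(t_{y\tau})/\tau\xrightarrow{P}y$ for all $y>0$, where $\tau=p^{-b}$ and $b>b^*$. Mix the distribution of each unit, with weight $\delta\in(0,1)$, with that of an independent unit from $\Pi_c$. This preserves $F$ and $\eta$, and the law of the data does not depend on $c$. But by Lemma 4.3, $T(x_\tau)/\tau$ tends in probability to $1$ for $c=\infty$ and to $1/(1-\delta)$ for $c=b^*$.

### 2.5. Inferring an intermediate quantile

Now let $m$ be fixed and $p\tau\to\infty$. By Theorem 2.1(i), when $R$ is non-trivial even $t_\tau$ itself misses $x_\tau$ by a relative error of order $(p\tau)^{-1/2}$. We show how to combine it with the empirical $(1-\tau)$-quantile $x_{\rm emp}$ of all $mp$ observations. Assume that
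$$\frac{T(t+uf(t))}{T(t)}=1-u+o(u)\qquad\text{as }t\uparrow x^*,\ u\to0, \tag{6}$$
which holds under the von Mises conditions. Let $\tilde x$ be an estimator of $t_\tau$ with
$$\sqrt{p\tau}\,(\tilde x-t_\tau)/f(t_\tau)\xrightarrow{P}0. \tag{7}$$
For $\gamma>-1/2$, the usual extreme value estimator based on $k$ upper order statistics, with $p\tau=o(k)$, has this property under the second-order conditions of Theorem 4.3.1 in de Haan and Ferreira (2006). Define
$$\hat x_\tau=\frac{\tilde x+\sqrt m\,x_{\rm emp}}{1+\sqrt m},\qquad s_p=\frac{f(t_\tau)}{(1+\sqrt m)\sqrt{p\tau}} .$$

**Theorem 2.5.** Consider the random design with fixed $m$ and $p\tau\to\infty$, and assume (6).

(i) Under (7), for every population, $(\hat x_\tau-x_\tau)/s_p\xrightarrow{d}N(0,1)$.

(ii) For every such $F$ there is a population, with $R(1,1)=1/(1+\sqrt m)$, under which every estimator $\check x$ satisfies
$$\limsup_{p\to\infty}\mathbb P(|\check x-x_\tau|\le zs_p)\le2\Phi(z)-1,\qquad z>0,$$
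where $\Phi$ is the standard normal distribution function.

Part (i) does not even require that $R$ exist. With a ratio-consistent estimator of $f(t_\tau)$ it yields asymptotically exact confidence intervals, where coverage refers to the selection of the units as well as to the observations. By part (ii), intervals that are shorter by a constant factor cannot be valid for all populations. For $m=1$, $\hat x_\tau$ is the midpoint of the extreme value estimate and the empirical quantile, and the interval is half as long as the usual nonparametric one.

## 3. Leading example: embedded heterogeneous scales model

Let $\Pi$ be uniform on $(0,1]$, and let an observation on unit $\theta$ be
$$X=U\big(Q_\sigma(1-\theta)Z\big).$$
Here $U$ is continuous and strictly increasing, and $Q_\sigma$ is a positive quantile function with $\theta Q_\sigma(1-\theta)\to c_\sigma\in(0,\infty)$ as $\theta\downarrow0$. The noise $Z$ is positive, with continuous survival function $S$ and mean $\mu<\infty$. With the quantile design this is model (24) of He and Einmahl (2024), in the case of their Theorem 3.1, where $R$ is non-trivial.

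**Theorem 3.1.** (i) In the quantile design, if $p\tau\to\lambda\in(0,\infty)$, then every limit point $y$ of $pT(x_\tau)$ solves
$$\mathbb E\lfloor yZ/\mu\rfloor=\lambda,$$
and hence $y>\lambda$. If $p\tau\to0$, then $T(x_\tau)/\tau\to\infty$.

(ii) Suppose that $-\log S(z)/\log z\to a\in[1,\infty]$ as $z\to\infty$. Then Assumption 2.3 holds with $J(y)=(1-y/a)_+$, and
$$\beta(b)=1+\frac{b-1}{a},\qquad b\ge1 .$$

For instance, let $X_i=(pZ_i/i)^\gamma$ with $\gamma>0$ and standard exponential $Z_i$. Take $\tau=1/p$, the level used for earthquakes in He and Einmahl (2024). The equation in part (i) becomes $1/(e^{1/y}-1)=1$, so
$$x_\tau\sim(p\log2)^\gamma,\qquad t_\tau\sim p^\gamma .$$
For $\gamma=1$ the Pareto extrapolation is 44% too high. Any interval that shrinks to it in relative terms has limiting coverage 0.

Part (ii) shows that a heavy-tailed model has two indices. Within the data the quantiles grow with index $\gamma$, and beyond the data they grow with the index $\gamma/a$ of an individual unit.

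For comparison, consider the Gaussian model $X=\sqrt\rho\,\theta+\sqrt{1-\rho}\,Z$, with $0<\rho<1$ and independent standard normal $\theta$ and $Z$. Here $R\equiv0$ and $\eta=(1+\rho)/2$, so $b^*=(1+\rho)/(2\rho)$. We have $q_\theta(\alpha)>\alpha^y$ exactly when $\sqrt\rho\,\theta>t_\alpha-\sqrt{1-\rho}\,t_{\alpha^y}$. Since $t_\alpha^2\sim2\log(1/\alpha)$,
$$J(y)=\big(1-\sqrt{(1-\rho)y}\big)_+^2/\rho .$$
The convex function $J(y)+y$ attains its minimum 1 at $y=1-\rho$, where $J=\rho$. Hence $\beta(b)=b$ for $b\le1/\rho$. For larger $b$, equating the two terms in (4) gives
$$\beta(b)=\big(\sqrt\rho+\sqrt{(1-\rho)(b-1)}\big)^2<b .$$
So extrapolation eventually fails here too. On the logarithmic scale it fails at $1/\rho>b^*$, which illustrates that $b^*$ is a worst-case horizon.

## 4. Proofs

### 4.1. Preliminaries

Put $\Lambda(\alpha)=pT_p(t_\alpha)=\sum_iq_{\theta_i}(\alpha)$. Since $x_\tau\le t_\alpha$ if and only if $\Lambda(\alpha)\le p\tau$,
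$$\Lambda(\alpha)\le p\tau\ \Rightarrow\ T(x_\tau)\ge\alpha,\qquad \Lambda(\alpha)>p\tau\ \Rightarrow\ T(x_\tau)\le\alpha. \tag{8}$$
A sum of independent $[0,1]$-valued variables has variance at most its mean. If the mean diverges, the sum is therefore $1+o_P(1)$ times its mean. We use this repeatedly. For the quantile design we also use that, for non-increasing $w:(0,1]\to[0,1]$,
$$0\le p\int_0^1w(\theta)\,d\theta-\sum_{i=1}^pw(i/p)\le p\int_0^{1/p}w(\theta)\,d\theta\le1. \tag{9}$$

**Lemma 4.1.** In both designs, for $\tau<1/2$ and $0<u<1$,
$$\mathbb P\big(|T(x_\tau)/\tau-1|>u\big)\le\frac{2h(2\tau)}{u^2p\tau^2}.$$

**Proof.** We have $\mathbb E(\Lambda(\alpha)-p\alpha)^2\le ph(\alpha)$. In the random design this is a bound on the variance. In the quantile design it follows from (9) and the Cauchy–Schwarz inequality. By (8), the event in the lemma implies $\Lambda((1+u)\tau)\le p\tau$ or $\Lambda((1-u)\tau)>p\tau$. Apply Chebyshev's inequality to both. □

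**Lemma 4.2.** Let $\lambda=p\tau\to\infty$. Let $D$ be the sum of $p$ i.i.d. random survival functions with mean $T$, and let $\xi=\inf\{x:D(x)\le\lambda\}$. Then
$$\sqrt\lambda\,\big(1-T(\xi)/\tau\big)=\frac{D(t_\tau)-\lambda}{\sqrt\lambda}+o_P(1)=O_P(1).$$
Under (6), the left-hand side may be replaced by $\sqrt\lambda\,(\xi-t_\tau)/f(t_\tau)$.

**Proof.** Put $\alpha(z)=\tau(1-z/\sqrt\lambda)$ and $Y(z)=(D(t_{\alpha(z)})-\lambda)/\sqrt\lambda$. Then $Y(0)$ is centered with variance at most 1. The increment $Y(z)-Y(0)$ has mean $-z$ and variance at most $|z|/\sqrt\lambda$. So $Y(z)=Y(0)-z+o_P(1)$ for every $z$.

As in (8), the left-hand side is at most $z$ if $Y(z)\le0$, and at least $z$ if $Y(z)>0$. Apply this for $z$ in a fine finite grid of a large interval to obtain the first claim. Under (6),
$$\sqrt\lambda\,\big(1-T(t_\tau+zf(t_\tau)/\sqrt\lambda)/\tau\big)\to z$$
locally uniformly in $z$. The second claim follows because $T$ is monotone. □

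### 4.2. Proof of Theorem 2.1

(i) Apply Lemma 4.2 with $D=pT_p$. The variable $(\Lambda(\tau)-p\tau)/\sqrt{p\tau}$ is a sum of i.i.d. centered terms bounded by $(p\tau)^{-1/2}$. Its variance is $(h(\tau)-\tau^2)/\tau\to R(1,1)$. Lindeberg's theorem gives the result.

(ii) If $R\equiv0$, apply Lemma 4.1. Conversely, let $T(x_\tau)/\tau\xrightarrow{P}1$ and $0<u<1$. By (8), w.h.p. $p\tau$ lies in the interval $[\Lambda((1-u)\tau),\Lambda((1+u)\tau)]$. This interval also contains $\Lambda(\tau)$, and its mean length is $2up\tau$. Since $u$ is arbitrary, $\Lambda(\tau)-p\tau\xrightarrow{P}0$.

Now $\Lambda(\tau)$ is a sum of independent $[0,1]$-valued variables with bounded mean, so its fourth moment is bounded. Hence its variance tends to 0. This variance is $p(h(\tau)-\tau^2)\to\lambda R(1,1)$.

(iii) Put $\alpha=(1+\delta)\tau$ and $q=q_\theta(\alpha)$. For $\varepsilon>0$,
$$\mathbb E[q;q>\varepsilon]\ge\mathbb E[q^2;q>\varepsilon]\ge h(\alpha)-\varepsilon\alpha .$$
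By (8) and Markov's inequality,
$$\mathbb P(T(x_\tau)<\alpha)\le p\,\Pi(q>\varepsilon)+\frac{\mathbb E[q;q\le\varepsilon]}{\tau}\le\frac{p\alpha}{\varepsilon}+(1+\delta)\left(1-\frac{h(\alpha)}\alpha+\varepsilon\right).$$
Let $p\to\infty$ and then $\varepsilon\downarrow0$. □

### 4.3. A family of indistinguishable populations

Fix $F$, $\eta\in(1/2,1]$ and an integer $m_0\ge2$. For $c\in[b^*,\infty]$ and $j\ge j_0$, put
$$M_j=j^{-2}2^{j/b^*},\qquad A_j=\max\{1,\ j^{-4}2^{j/c}\}.$$
The constant $j_0\ge2$ is large and does not depend on $c$. In particular $A_j/M_j\le j^{-2}$.

Let $P_j$ be the polynomial of degree less than $m_0$ with
$$\int_{1/2}^1P_j(v)\,dv=0,\qquad\int_{1/2}^1v^rP_j(v)\,dv=-(j-1)(A_j/M_j)^r,\quad1\le r<m_0 .$$
The matrix of this linear system is a fixed invertible Gram matrix, and the right-hand sides are at most $1/j$ in absolute value. So for large $j_0$, the function $2+P_j$ is a probability density on $[1/2,1]$.

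Let $\nu_j$ be the law of a variable that equals $A_j$ with probability $1-1/j$, and otherwise equals $M_j$ times a variable with density $2+P_j$. It is concentrated on $[1,M_j]$. Let $W_j$ have law $w^{-1}\nu_j(dw)$ on $[1,M_j]$, with the remaining mass at 0. Then
$$\mathbb EW_j=1,\qquad\mathbb EW_j^{r+1}=\int w^r\,\nu_j(dw)=\frac{M_j^r}j\int_{1/2}^12v^r\,dv,\quad1\le r<m_0. \tag{10}$$
These moments do not depend on $c$. The variable $W_j$ takes values in $\{0,A_j\}\cup[M_j/2,M_j]$, and
$$\mathbb P(W_j=A_j)=\frac{1-1/j}{A_j},\qquad\frac1{jM_j}\le\mathbb P(W_j>A_j)\le\frac2{jM_j},\qquad\omega_j:=\mathbb P(W_j>0)\sim\frac1{A_j}. \tag{11}$$

Under $\Pi_c$, a unit is a sequence $\theta=(W_j)_{j\ge j_0}$ with independent entries. An observation on it is $t_V$, where $V$ has density $W_j$ on $I_j=(2^{-j},2^{1-j}]$, $j\ge j_0$, and a constant density on the rest of $(0,1)$. This is possible because
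$$\sum_jW_j2^{-j}\le\sum_{j\ge j_0}j^{-2}<1 .$$
Since $\mathbb EW_j=1$, $V$ is unconditionally uniform, so the population distribution function is $F$. For small $\alpha$,
$$q_\theta(\alpha)=\sum_jW_j\,|I_j\cap(0,\alpha)|. \tag{12}$$
In the random design, write $W_{ij}$ for the entries of unit $i$.

**Lemma 4.3.** (a) The joint law of $m\le m_0$ observations on a random unit does not depend on $c$.

(b) $\Pi_c$ satisfies Assumption 2.2 with coefficient $\eta$, and Assumption 2.3 with $\beta(b)=\min(b,c)$.

(c) For $c=\infty$, $\mathbb E|\Lambda(\alpha)-p\alpha|=o(p\alpha)$ as $\alpha\downarrow0$, uniformly in $p$.

(d) For $c<\infty$, let $L$ be the largest $j$ such that $W_{ij}>0$ for some $i\le p$, with $L=j_0-1$ if there is none. Then $L$ is finite, $2^{-L}=p^{-c+o_P(1)}$ and $T(x_0)=2^{-L}$. If $c>1$, then $\mathbb P(L=j)\le1/4$ for all $p$ and all sufficiently large $j$.

**Proof.** (a) The conditional density of $V$ at any point is an absolutely convergent affine function of the $W_j$. The joint density is the expectation of a product of $m$ such functions. By independence it involves only the moments in (10).

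(b) Let $l$ be the smallest index with $I_l\subset(0,\alpha]$, so that $2^{-l}\in(\alpha/4,\alpha/2]$. By (12),
$$W_l2^{-l}\le q_\theta(\alpha)\le\sum_{j\ge l-1}W_j2^{-j}. \tag{13}$$
Since $\mathbb EW_j^2=3M_j/(4j)$, the lower bound and Minkowski's inequality applied to the upper bound give
$$h(\alpha)=\alpha^{2-1/b^*+o(1)}=\alpha^{1/\eta+o(1)} .$$
We compute $J$ from (11) and (13).

- If $y<1-1/b^*$, then $\sum_{j\ge l-1}M_j2^{-j}<\alpha^y$ for small $\alpha$. So $J(y)=\infty$.
- If $1-1/b^*<y<1-1/c$, then for small $\alpha$ the event $q_\theta(\alpha)>\alpha^y$ is implied by $W_l>A_l$, and it implies $W_j>A_j$ for some $j\ge l-1$. So $J(y)=1/b^*$.
- If $y>1-1/c$, the event is implied by $W_l>0$, and it implies $W_j>0$ for some $j\ge l-1$. So $J(y)=1/c$.

Formula (4) now gives $\beta(b)=\min(b,c)$.

(c) Here $A_j=1$. Put $\Lambda'(\alpha)=\sum_{i,j}1[W_{ij}=1]\,|I_j\cap(0,\alpha)|$. This is at most $\Lambda(\alpha)$ and at most $p\alpha$, both of which have mean $p\alpha$. By (11), $\mathbb E\Lambda'(\alpha)=p\alpha(1-o(1))$. The claim follows from the triangle inequality.

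(d) We have $\mathbb P(L\le j)=\prod_{l>j}(1-\omega_l)^p$, and $\sum_{l>j}\omega_l=2^{-j(1/c+o(1))}$ by (11). This gives the finiteness and the order of $L$. The formula for $x_0$ follows from the construction.

Put $u=\mathbb P(L\le j)$. Then $\mathbb P(L\le j-1)=u^{\kappa_j}$, where
$$\kappa_j=\frac{\sum_{l\ge j}\log(1-\omega_l)}{\sum_{l>j}\log(1-\omega_l)}\to2^{1/c},$$
because $\omega_l/\omega_{l+1}\to2^{1/c}$. If $c>1$, then $\kappa_j\le2$ for large $j$, and $\mathbb P(L=j)\le u-u^2\le1/4$. □

### 4.4. Proofs of Theorem 2.2 and Proposition 2.1

Part (i) follows from Lemma 4.1, since $h(2\tau)/(p\tau^2)=r_p^2p^{o(1)}$.

For part (ii) we use $\Pi_c$ with $m_0=2$, and the following coupling. Let $\mathcal J$ be a set of indices. Setting $W_{ij}=0$ for $j\in\mathcal J$ changes the law of an observation on unit $i$ by $\sum_{j\in\mathcal J}W_{ij}2^{-j}$ in total variation. Generate data from these modified units, and then couple the true data to them. The two data sets differ with probability at most
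$$mp\sum_{j\in\mathcal J}2^{-j}. \tag{14}$$
Let $\mathcal G$ be the $\sigma$-field generated by the modified data and the $W_{ij}$ with $j\notin\mathcal J$. It is independent of the $W_{ij}$ with $j\in\mathcal J$. If (14) tends to 0, we may therefore assume that $\hat\alpha=T(\hat x)$ is $\mathcal G$-measurable.

**The case $b<b^*$.** Take $c=b^*$ and $\mathcal J=\{j\}$, where $\tau/8<2^{-j}\le\tau/4$. Then (14) tends to 0 by (1). Write $A=A_j=p^{b/b^*+o(1)}$ and $r=p^{-\delta}r_p$. Since $I_j\subset(0,\tau/2]$,
$$\Lambda(\alpha)=\Lambda_0(\alpha)+2^{-j}\sum_iW_{ij},\qquad\tau/2\le\alpha\le2\tau,$$
where $\Lambda_0$ is $\mathcal G$-measurable. On this range the slope of $\Lambda_0$ is at most $K=\max_l\sum_iW_{il}$, the maximum being over the at most three intervals $I_l$ that meet the range. By (10), $K=O_P(p)$.

Put $\alpha_\pm=\hat\alpha(1\pm2r)$. By part (i), $T(x_\tau)/\tau\xrightarrow{P}1$. So, apart from a set of vanishing probability, the event in (2) implies
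$$\tau/2\le\alpha_-<T(x_\tau)<\alpha_+\le2\tau .$$
By (8) it then implies $\Lambda(\alpha_-)\le p\tau<\Lambda(\alpha_+)$. This confines $\sum_iW_{ij}$ to a $\mathcal G$-measurable interval of length at most $2^jK(\alpha_+-\alpha_-)\le64Kr=O_P(pr)$.

Condition on $\mathcal G$, on the set of $i$ with $W_{ij}>A$, and on the values of these $W_{ij}$. W.h.p. at least $p/2$ units remain. Their contribution to the sum is $A$ times a binomial variable with success probability $(1+o(1))/A$. Since $A\to\infty$ and $p/A\to\infty$, the largest atom of this binomial law is $O(\sqrt{A/p})$. The conditional probability of the interval is therefore at most
$$O\big(\sqrt{A/p}\big)\,\big(1+O_P(pr/A)\big)=o(1)+O_P\big(p^{-\delta+o(1)}\big).$$
Bounded convergence gives (2).

**The case $b>b^*$.** By (1) we can choose $c_0$ and $c$ with
$$\max\left\{b^*,\ \limsup_{p\to\infty}\frac{\log(mp)}{\log p}\right\}<c_0<c<b .$$
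Take $\mathcal J=\{j:2^{-j}\le p^{-c_0}\}$, so that (14) tends to 0. By Lemma 4.3(d), $L\in\mathcal J$ w.h.p. Moreover $\Lambda(2^{-L})=0$, whereas w.h.p.
$$\Lambda(1.1\cdot2^{-L})\ge0.1\cdot2^{-L}A_L=p^{1-c+o_P(1)}>p\tau .$$
By (8), $2^{-L}\le T(x_\tau)\le1.1\cdot2^{-L}$ w.h.p. On this event, the event in (3) implies
$$0.75\cdot2^{-L}\le\hat\alpha\le1.375\cdot2^{-L}.$$
These intervals are disjoint for different values of $L$, so $\hat\alpha$ singles out at most one value. For $j\in\mathcal J$ the event $\{L=j\}$ is independent of $\mathcal G$. The probability in (3) is thus at most
$$\max_{j\in\mathcal J}\mathbb P(L=j)+o(1)\le1/4+o(1).\qquad\square$$

**Proof of Proposition 2.1.** Put $\alpha=k/p$. Counting exceedances shows that $t_{2\alpha}\le X_{p-k:p}\le t_{\alpha/2}$ w.h.p. So $C$ lies between the numbers of joint exceedances of these two thresholds. By (9), their means differ by at most 1 from $ph(\alpha/2)$ and $ph(2\alpha)$. The means diverge, since $ph(\alpha/2)\ge p\alpha^2/4$. Hence $C/p=\alpha^{1/\eta+o_P(1)}$. □

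### 4.5. Proof of Theorem 2.3

Let $N(\alpha,v)$ be the number of $i$ with $q_{\theta_i}(\alpha)>v$. In both designs it is a sum of independent, possibly degenerate, indicators, and by (9),
$$p\,\Pi(q_\theta(\alpha)>v)-1\le\mathbb EN(\alpha,v)\le p\,\Pi(q_\theta(\alpha)>v). \tag{15}$$
The proof of the convergence uses nothing else about the design. Let $\alpha=p^{-x}$ with $x>0$.

First let $x<\beta(b)$. There is $y\in\mathcal Y$ with $xJ(y)<1$ and $x(J(y)+y)<b$. Then $\mathbb EN(\alpha,\alpha^y)=p^{1-xJ(y)+o(1)}\to\infty$. So w.h.p.
$$\Lambda(\alpha)\ge\alpha^yN(\alpha,\alpha^y)\ge p^{1-x(J(y)+y)+o(1)}>p\tau .$$
By (8), $T(x_\tau)\le p^{-x}$ w.h.p.

Next let $x>\beta(b)$, and choose $\delta>0$ with $x>(1+\delta)\beta(b)$. By (4), every $y\in\mathcal Y$ satisfies
$$xJ(y)>1\qquad\text{or}\qquad x(J(y)+y)>b(1+\delta). \tag{16}$$
Choose $0=y_0<y_1<\dots<y_s$, with $y_l\in\mathcal Y$ for $l\ge1$, such that $x(y_l-y_{l-1})<b\delta/2$ and $xy_s>b$. Sorting the units by the size of $q_{\theta_i}(\alpha)$ gives
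$$\Lambda(\alpha)\le p\alpha^{y_s}+\sum_{l=1}^s\alpha^{y_{l-1}}N(\alpha,\alpha^{y_l}).$$
The first term is $o(p\tau)$. If $y_l$ satisfies the first inequality in (16), the $l$-th summand vanishes w.h.p., by (15). Otherwise its mean is at most $p^{1-b-b\delta/2+o(1)}=o(p\tau)$. Hence $\Lambda(\alpha)\le p\tau$ w.h.p., and (8) gives $T(x_\tau)\ge p^{-x}$. This proves the convergence.

Markov's inequality gives $J(y)+y\ge1$, so $\beta(b)\le b$. By Lemma 4.1, $T(x_\tau)/\tau\xrightarrow{P}1$ for $b<1$, and under Assumption 2.2 for $b<b^*$. In these cases $\beta(b)=b$. The lower bounds follow because $\beta$ is non-decreasing. □

### 4.6. Proof of Theorem 2.4

(i) Let $\xi_s$ be the $(1-s)$-quantile of the average distribution of the $n$ selected units. We claim that
$$T(\xi_s)=n^{-\beta(b)+o_P(1)}\qquad\text{whenever }s=n^{-b+o(1)}. \tag{17}$$
In the random design this is Theorem 2.3 with $n$ in place of $p$. In the quantile design, (5) gives $n^2=o(p)$, so the selection agrees w.h.p. with sampling with replacement. The selected units are then independent and satisfy (15) with $n$ in place of $p$. The proof of Theorem 2.3 gives (17).

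Put $s=n^{-b}$, so that $nms\to\infty$ by (5). Condition on the selected units. The number of their observations above $\xi_{s/2}$ has mean at most $nms/2$, and the number at or above $\xi_{2s}$ has mean at least $2nms$. By Chebyshev's inequality, $\xi_{2s}\le\hat\xi\le\xi_{s/2}$ w.h.p.

Let $0<\delta<1$ and $\alpha_\pm=n^{-\beta(b)\pm\delta}$. By (17), $t_{\alpha_+}\le\hat\xi\le t_{\alpha_-}$ w.h.p. Since $\beta(b)\le b$, (5) gives $p\alpha_-\ge n^{1-\delta}\to\infty$. So the proportion of the $X_{i1}$ above $t_{\alpha_\pm}$ is $\alpha_\pm(1+o_P(1))$. It follows that $|\hat\beta-\beta(b)|\le\delta+o_P(1)$.

(ii) Apply Lemma 4.3 with $m_0=\max(m,2)$. For $c=\infty$, combine part (c) of the lemma, at $\alpha=(1\pm u)\tau$, with (8). □

### 4.7. Proof of Theorem 2.5

Put $\lambda=p\tau$ and $q_i=q_{\theta_i}(\tau)$, and let $N_i$ be the number of observations on unit $i$ above $t_\tau$. Define
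$$\Delta_p=\frac1{\sqrt\lambda}\sum_{i=1}^p(q_i-\tau),\qquad B_p=\frac1{\sqrt\lambda}\sum_{i=1}^p\left(\frac{N_i}m-q_i\right).$$
Apply Lemma 4.2 to the survival functions of the units, and to their empirical survival functions. This gives
$$\sqrt\lambda\,\frac{x_\tau-t_\tau}{f(t_\tau)}=\Delta_p+o_P(1),\qquad\sqrt\lambda\,\frac{x_{\rm emp}-t_\tau}{f(t_\tau)}=\Delta_p+B_p+o_P(1). \tag{18}$$

(i) By (7) and (18),
$$\frac{\hat x_\tau-x_\tau}{s_p}=\sqrt m\,B_p-\Delta_p+o_P(1).$$
The leading term is a sum of i.i.d. centered variables bounded by $(1+\sqrt m)/\sqrt\lambda$. Since $B_p$ and $\Delta_p$ are uncorrelated, its variance is
$$\frac{\mathbb Eq_1(1-q_1)+\operatorname{var}q_1}{\tau}=\frac{(\tau-h(\tau))+(h(\tau)-\tau^2)}\tau=1-\tau. \tag{19}$$
The heterogeneity cancels, and Lindeberg's theorem applies.

(ii) Let the distribution of a unit be a Dirichlet process with parameter measure $\sqrt m\,F$. By Ferguson (1973), $q_i$ is Beta$(\sqrt m\tau,\sqrt m(1-\tau))$, and given the observations the parameter measure is increased by a unit mass at each of them. In particular $R(x,y)=\min(x,y)/(1+\sqrt m)$. Given the data, the $q_i$ are independent with means $(\sqrt m\tau+N_i)/(\sqrt m+m)$. Hence
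$$\Delta_p-\mathbb E[\Delta_p\mid\text{data}]=\frac{\Delta_p-\sqrt m\,B_p}{1+\sqrt m}.$$

By (19), the conditional variance of $\Delta_p$ has mean $(1-\tau)/(1+\sqrt m)^2$. It is a sum of i.i.d. non-negative terms bounded by $1/\lambda$, so it converges in probability to $(1+\sqrt m)^{-2}$. By the Berry–Esseen theorem, the conditional distribution function of $(1+\sqrt m)(\Delta_p-\mathbb E[\Delta_p\mid\text{data}])$ converges uniformly to $\Phi$, in probability.

So any data-dependent interval of length $2z'/(1+\sqrt m)$ contains $\Delta_p$ with probability at most $2\Phi(z')-1+o(1)$. Use the first relation in (18) and let $z'\downarrow z$. □

### 4.8. Proof of Theorem 3.1

Neither $q_\theta(\alpha)$ nor $T(x_\tau)$ depends on $U$, so take $U$ to be the identity. For $\sigma=Q_\sigma(1-\theta)$ we have $x\,\Pi(\sigma>x)\to c_\sigma$, and this function of $x$ is bounded. Dominated convergence gives $T(t)\sim c_\sigma\mu/t$, so $t_\alpha\sim c_\sigma\mu/\alpha$.

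(i) We have $q_{i/p}(\alpha)=S(t_\alpha/Q_\sigma(1-i/p))$. For $\alpha=y/p$ and fixed $i$, this tends to $S(i\mu/y)$. Since $\theta Q_\sigma(1-\theta)$ is bounded, there is a constant $C_0$ with $q_{i/p}(\alpha)\le S(i/(C_0p\alpha))$ for all $i$ and small $\alpha$. Also
$$\sum_{i\ge1}S(i/z)=\mathbb E\lfloor zZ\rfloor\le z\,\mathbb E[Z;Z\ge1/z],\qquad z>0. \tag{20}$$
By dominated convergence,
$$\Lambda(y/p)\to G(y):=\mathbb E\lfloor yZ/\mu\rfloor .$$
The function $G$ is continuous and non-decreasing from 0 to $\infty$, and $G(y)<y$ because $Z$ has no atoms. By (8), eventually $pT(x_\tau)\ge y$ if $G(y)<\lambda$, and $pT(x_\tau)\le y$ if $G(y)>\lambda$. This gives the first claim. If $p\tau\to0$, then (20) gives $\Lambda(K\tau)=o(p\tau)$ for every $K>0$, and (8) gives the second claim.

(ii) The inequality $S(z)>\alpha^y$ holds exactly for $z$ below a threshold of order $\alpha^{-y/a+o(1)}$. So $q_\theta(\alpha)>\alpha^y$ exactly when $\sigma$ exceeds a threshold of order $\alpha^{-(1-y/a)+o(1)}$. This gives $J(y)=(1-y/a)_+$.

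In (4), $1/J(y)$ is non-decreasing and $b/(J(y)+y)$ is non-increasing in $y$. For $b>1$ they are equal when $y=(b-1)J(y)$, and there $1/J(y)=1+(b-1)/a$. The case $b=1$ is contained in Theorem 2.3. □
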